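# An elementary derivation of the GUE noise channel and its spectral form factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okyay, Hart, Nandkishore, and Friedman showed that evolution under a $\mathsf U(N)$-invariant random Hamiltonian averages to a depolarizing channel. For the Gaussian unitary ensemble (GUE), they expressed its strength in Laguerre polynomials for every $N\ge2$. We give a short, self-contained proof of this theorem. The depolarizing form follows from a known symmetry argument, and the simplification lies in the GUE evaluation. That evaluation uses only the eigenvalues of a $2\times2$ matrix, two elementary Gaussian identities, and one Taylor coefficient of a determinant. It needs no integral over the unitary group, joint eigenvalue density, orthogonality relation, or contour integral. The same calculation gives all higher-point spectral form factors of the GUE at finite $N$.

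## 1. Introduction

Evolution under a random Hamiltonian is a natural model of coherent errors in a quantum device, since the duration of the evolution sets the size of the error. Okyay, Hart, Nandkishore, and Friedman [1] solved this model for ensembles invariant under $\mathsf U(N)$, and later treated noise with time-reversal symmetry [2]. The main result of Ref. [1] is that the average evolution is a depolarizing channel whose strength is fixed by the two-point spectral form factor (SFF). For the GUE, they evaluate this strength exactly in every dimension.

The depolarizing form is obtained in Ref. [1], and earlier in Ref. [3], by integrating over Haar-random eigenvectors. It also follows from symmetry [4], and Nielsen's version of that argument [5] takes only a few lines. We use his argument and do not claim to improve it. Nearly all of the remaining work lies in the SFF.

There are two standard routes to the SFF at finite $N$, and both rest on substantial results. The first [1, 6–8] starts from the joint eigenvalue density, rewrites it in Hermite polynomials, uses orthogonality to obtain determinantal marginals, and converts the resulting integrals to Laguerre polynomials. The second, due to Brézin and Hikami [9], adds an external source and changes variables to eigenvalues and eigenvectors. It then applies the Harish-Chandra–Itzykson–Zuber (HCIZ) integral [10, 11] and removes the source by means of contour integrals.

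In this work, we avoid these inputs. We keep the external source, but we write the Gaussian average as a differential operator, so that no change of integration variables occurs. Multiplying by the Vandermonde determinant of the source turns the average into a sum of explicit determinants. A single Taylor coefficient then removes the source. The Laguerre formula of Ref. [1] appears term by term, as a sum of $2\times2$ minors.

The individual ingredients are classical. The Laplacian identity (11) is Harish-Chandra's [10], and it underlies heat-equation proofs of the HCIZ integral [11, 12]. Deriving it from level shifts follows Dyson [13]. The source identity (13) is the one that Ref. [9] derives from the HCIZ integral for one and two traces. Reading off a monomial from a Vandermonde determinant times a symmetric function is the device in Frobenius's character formula. Our contribution is to combine these steps into a direct proof, which we have not found in the literature. The resulting formulas are not new.

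We start with a qubit in Sec. 2. In Sec. 3 we state the theorem and derive the form of the channel, and in Sec. 4 we evaluate the SFFs. The two Gaussian identities are proved in App. A. No proof below relies on a result from the references.

## 2. Single-qubit noise

The case $N=2$ provides a benchmark, as well as the only eigenvalue calculation that we need.

Let $G=g_0\mathbb 1+\boldsymbol g\cdot\boldsymbol\sigma$ have density proportional to $e^{-\operatorname{tr}G^2}$. The level spacing $r=2|\boldsymbol g|$ is the length of a standard Gaussian three-vector, so its density is proportional to $r^2e^{-r^2/2}$. Hence $\mathbb E\cos(tr)=-\partial_t^2e^{-t^2/2}$, and

$$
\mathbb E\,|\operatorname{tr}e^{-iGt}|^2=2+2\,\mathbb E\cos(tr)=2+2(1-t^2)e^{-t^2/2}. \tag{1}
$$

We use (1) only as a check.

Next, couple two real levels $a\ne b$ by the off-diagonal element $(p+iq)/\sqrt2$. The trace and determinant show that the new levels are $a+\eta$ and $b-\eta$, where $\eta(a-b+\eta)=(p^2+q^2)/2$. The root that vanishes at zero coupling is

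$$
\eta=\frac{p^2+q^2}{2(a-b)}+O\big((p^2+q^2)^2\big). \tag{2}
$$

A Laplacian varies one coordinate at a time, so this two-level formula will suffice for every $N$.

## 3. Noisy channels in any dimension

Let $G$ be a random Hermitian $N\times N$ matrix, with $N\ge2$. Matrix indices run from $0$ to $N-1$ throughout. For a matrix $A$ and real $t$, define

$$
\operatorname{avg}(A,t)=\mathbb E\big[e^{iGt}Ae^{-iGt}\big],\qquad
\mathcal R_2(t)=\mathbb E\,|\operatorname{tr}e^{-iGt}|^2 .
$$

For integers $n\ge0$ and $a\ge-n$, the generalized Laguerre polynomials are

$$
L_n^a(x)=\sum_{k=0}^n\binom{n+a}{n-k}\frac{(-x)^k}{k!}, \tag{3}
$$

where a binomial coefficient vanishes if its lower entry exceeds its upper entry. This definition is all that we use about them.

**Theorem** (Ref. [1]).

*(i) If $VGV^\dagger$ has the same law as $G$ for every $V\in\mathsf U(N)$, then*

$$
\operatorname{avg}(A,t)=[1-f(t)]\,A+f(t)\frac{\operatorname{tr}A}{N}\mathbb 1,
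\qquad f(t)=\frac{N^2-\mathcal R_2(t)}{N^2-1}. \tag{4}
$$

*(ii) For the GUE with density proportional to $e^{-\operatorname{tr}G^2}$, and with $x=t^2/2$,*

$$
\mathcal R_2(t)=N+e^{-x}\Big[L^1_{N-1}(x)^2-\sum_{m,n=0}^{N-1}(-1)^{m-n}L_n^{m-n}(x)L_m^{n-m}(x)\Big]. \tag{5}
$$

For a GUE whose entries have variance $\sigma^2$, rescaling $G$ gives the same formula with $x=\sigma^2t^2$. We prove (i) in Sec. 3.1 and (ii) in Secs. 4.1 and 4.2.

### 3.1. Average channel

We follow Nielsen [5]. Write $\Phi(A)=\operatorname{avg}(A,t)$. Invariance of the ensemble gives $\Phi(VAV^\dagger)=V\Phi(A)V^\dagger$ for every unitary $V$.

For $P=|0\rangle\langle0|$, it follows that $\Phi(P)$ commutes with all diagonal unitaries and with all permutations fixing $|0\rangle$. Thus $\Phi(P)$ is diagonal and its last $N-1$ entries are equal. Its trace is one, so

$$
\Phi(P)=(1-f)P+f\,\mathbb 1/N
$$

for some number $f$. Conjugation extends this to every rank-one projector, with the same $f$. These projectors span all matrices, which gives the form of the channel in (4).

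To find $f$, evaluate $\sum_{m,n}\langle m|\Phi(|m\rangle\langle n|)|n\rangle$ in two ways. The definition of $\Phi$ gives $\mathbb E[\operatorname{tr}e^{iGt}\operatorname{tr}e^{-iGt}]=\mathcal R_2(t)$. The depolarizing form gives $(1-f)N^2+f$. Equating the two proves (i). ∎

### 3.2. Variance of matrix elements

Reference [1] also computes the variance over $G$ of the entries of $e^{iGt}Ae^{-iGt}$, averaged over an independent GUE observable with $\mathbb E|A_{mn}|^2=\sigma_A^2$. It does so through a fourfold Haar average, but (4) is enough.

For each fixed $G$, the evolved observable has the same law as $A$, so its entries have mean square $\sigma_A^2$. The traceless and scalar parts of $A$ are independent and centered. Their $(m,n)$ entries have mean squares $\sigma_A^2(1-\delta_{mn}/N)$ and $\sigma_A^2\delta_{mn}/N$, respectively. The channel multiplies the first part by $1-f$ and preserves the second. Therefore, for any ensemble as in (i),

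$$
\mathbb E_A\operatorname{var}(A_{mn},t)=\sigma_A^2-\mathbb E_A|\Phi(A)_{mn}|^2
=\sigma_A^2\Big(1-\frac{\delta_{mn}}N\Big)f(t)\,[2-f(t)], \tag{6}
$$

which is Eq. (37) of Ref. [1].

## 4. Spectral form factors

We now take $G$ from the GUE and set $H=\sqrt2\,G$. As coordinates of a Hermitian matrix $Y$, we use its diagonal entries and the real numbers $p_{jk},q_{jk}$ defined by $Y_{jk}=(p_{jk}+iq_{jk})/\sqrt2$ for $j<k$. The sum of their squares is $\operatorname{tr}Y^2$, so the coordinates of $H$ are independent standard Gaussians. We identify $w\in\mathbb R^N$ with the matrix $\operatorname{diag}(w)$.

Let $F(Y)$ be a finite linear combination of products of traces $\operatorname{tr}e^{sY}$, where each factor has its own $s\in\mathbb C$. On diagonal matrices, $F$ is a finite sum of exponentials $e^{\mu\cdot w}$, with $\mu\in\mathbb C^N$ and a bilinear dot product. We will show that the GUE average replaces each exponential by a determinant:

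$$
F(w)=\sum_\mu c_\mu e^{\mu\cdot w}
\quad\Longrightarrow\quad
\mathbb E\,F(H)=\sum_\mu c_\mu\det\big[M_{mn}(\mu_n)\big]_{m,n=0}^{N-1}. \tag{7}
$$

Here, with $[y^n]$ denoting the coefficient of $y^n$,

$$
M_{mn}(s)=[y^n]\;e^{s^2/2+sy}(y+s)^m . \tag{8}
$$

Multiplying the exponential and binomial series and comparing with (3) gives

$$
M_{mn}(0)=\delta_{mn},\qquad
M_{mn}(s)=e^{s^2/2}s^{m-n}L_n^{m-n}(-s^2)\quad(s\ne0), \tag{9}
$$

for either order of $m$ and $n$.

### 4.1. Gaussian averaging rule

We prove (7) in three steps. They involve the Vandermonde determinant

$$
\Delta(w)=\det[w_n^m]_{m,n=0}^{N-1}=\prod_{j<k}(w_k-w_j).
$$

The polynomial $\nabla_w^2\Delta$ is antisymmetric, hence divisible by $\Delta$. It has lower degree than $\Delta$, so $\nabla_w^2\Delta=0$.

**Step 1: the Laplacian.** Let $Q(Y)$ be a polynomial that is invariant under unitary conjugation, and let $\nabla_Y^2$ be the Laplacian in the $N^2$ coordinates above. Start at a diagonal matrix $w$ with distinct entries. Turning on only $p_{jk}$ and $q_{jk}$ moves the levels $w_j,w_k$ to $w_j+\eta,\,w_k-\eta$, with $\eta$ given by (2). This changes $Q$ by $\eta\,(\partial_j-\partial_k)Q(w)+O(\eta^2)$, where $\partial_j=\partial/\partial w_j$. Summing second derivatives over all coordinates gives

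$$
(\nabla_Y^2Q)(w)=\nabla_w^2Q(w)+2\sum_{j<k}\frac{(\partial_j-\partial_k)Q(w)}{w_j-w_k}. \tag{10}
$$

The sum over $j<k$ equals $\nabla_w\Delta\cdot\nabla_wQ/\Delta$. Since $\nabla_w^2\Delta=0$, the product rule yields

$$
\Delta(w)\,(\nabla_Y^2Q)(w)=\nabla_w^2\big[\Delta(w)Q(w)\big]. \tag{11}
$$

Both sides are polynomials, so (11) holds for all $w$.

**Step 2: the average.** Conjugation preserves $\operatorname{tr}Y^2$ and therefore commutes with $\nabla_Y^2$. Thus $\nabla_Y^2Q$ is again invariant, and (11) can be iterated to give

$$
\Delta(w)\,\big(e^{\nabla_Y^2/2}Q\big)(w)=e^{\nabla_w^2/2}\big[\Delta(w)Q(w)\big],
$$

where both series terminate. By (A1), $e^{\nabla^2/2}$ averages a polynomial over a standard Gaussian shift. With $\xi$ a standard Gaussian vector in $\mathbb R^N$, we obtain

$$
\Delta(w)\,\mathbb E\,Q(w+H)=\mathbb E\big[\Delta(w+\xi)\,Q(w+\xi)\big]. \tag{12}
$$

This identity also holds for $F$. Indeed, truncating its exponential series gives invariant polynomials that converge pointwise to $F$ and share a bound $Ce^{c\|Y\|}$. Dominated convergence then applies to both sides.

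For a single exponential, (A2) gives

$$
\mathbb E\big[\Delta(w+\xi)e^{\mu\cdot(w+\xi)}\big]=e^{\mu\cdot\mu/2+\mu\cdot w}\,\mathbb E\,\Delta(w+\mu+\xi).
$$

The last average is $\Delta(w+\mu)$, by (A1) and $\nabla_w^2\Delta=0$. Distributing the exponential prefactor over the columns of this determinant, we find

$$
\Delta(w)\,\mathbb E\,F(w+H)=\sum_\mu c_\mu\det\Big[e^{\mu_n^2/2+\mu_nw_n}(w_n+\mu_n)^m\Big]_{m,n=0}^{N-1}. \tag{13}
$$

**Step 3: one coefficient.** Take the Taylor coefficient of $w_0^0w_1^1\cdots w_{N-1}^{N-1}$ on both sides of (13).

On the left, $\mathbb E\,F(w+H)$ is smooth in $w$, because it is a Gaussian convolution of a function of at most exponential growth. The factor $\Delta$ is homogeneous and contains our monomial with coefficient one. Only the constant term of the other factor can therefore contribute, and that term is $\mathbb E\,F(H)$.

On the right, column $n$ of each determinant depends only on $w_n$. The coefficient can thus be taken column by column, which replaces each entry by $M_{mn}(\mu_n)$. This proves (7). ∎

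### 4.2. Two-point SFF

Let $t\neq0$ and $s=it/\sqrt2$, so that $sH=iGt$ and $-s^2=x$. Apply (7) to $F(Y)=\operatorname{tr}e^{sY}\operatorname{tr}e^{-sY}$, for which

$$
F(w)=N+\sum_{m\ne n}e^{sw_m-sw_n}.
$$

By (9), any column with $\mu_j=0$ is the corresponding column of the identity matrix. The constant term therefore contributes $N$, and the term $(m,n)$ contributes the minor

$$
\begin{vmatrix}M_{mm}(s)&M_{mn}(-s)\\ M_{nm}(s)&M_{nn}(-s)\end{vmatrix}
=e^{-x}\Big[L_m^0(x)L_n^0(x)-(-1)^{m-n}L_n^{m-n}(x)L_m^{n-m}(x)\Big]. \tag{14}
$$

The right side vanishes for $m=n$, so we may sum it over all pairs. Finally, (3) and $\sum_{m<N}\binom mk=\binom N{k+1}$ give $\sum_{m<N}L_m^0=L_{N-1}^1$. This proves (5) for $t\neq0$, and continuity covers $t=0$. The proof of the theorem is complete. ∎

For $N=2$, both minors equal $e^{-x}(1-2x)$, in agreement with (1). The channel amplitude is then $f(t)=\frac23[1-(1-t^2)e^{-t^2/2}]$.

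### 4.3. Higher-point SFFs

Every higher-point SFF is the average of a product of traces, so (7) already evaluates it. To match the form used in Ref. [1], let $h_j$ be the eigenvalues of $H$ and define

$$
K(s_1,\dots,s_k)=\mathbb E\sum_{j_1,\dots,j_k\text{ distinct}}e^{s_1h_{j_1}+\dots+s_kh_{j_k}} .
$$

The sum equals $\prod_a\operatorname{tr}e^{s_aH}$ minus sums of the same kind with fewer indices. By induction it is a linear combination of products of traces, so (7) applies. Removing the identity columns as before gives

$$
\begin{aligned}
K(s_1,\dots,s_k)&=\sum_{j_1,\dots,j_k}\det\big[M_{j_aj_b}(s_b)\big]_{a,b=1}^k\\
&=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\prod_{\text{cycles }(a_1\cdots a_\ell)\text{ of }\pi}\operatorname{tr}\big[M(s_{a_1})\cdots M(s_{a_\ell})\big].
\end{aligned} \tag{15}
$$

The first sum needs no restriction, since a repeated index produces two equal rows. In particular, (15) remains valid for $k>N$, where both sides vanish. Expressions in such Laguerre matrices also occur for Wilson loops and character averages [14, 15].

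Now set $s=it/\sqrt2$. Sorting terms by which indices coincide, and using the symmetry $H\to-H$, gives the three- and four-point SFFs of Ref. [1]:

$$
\begin{aligned}
\mathcal R_{4,1}(t)&:=\mathbb E\big[(\operatorname{tr}e^{iGt})^2\operatorname{tr}e^{-2iGt}\big]\\
&\phantom{:}=N+2K(s,-s)+K(2s,-2s)+K(s,s,-2s),\\[4pt]
\mathcal R_4(t)&:=\mathbb E\,|\operatorname{tr}e^{iGt}|^4\\
&\phantom{:}=N(2N-1)+4(N-1)K(s,-s)+K(2s,-2s)\\
&\qquad+2K(s,s,-2s)+K(s,s,-s,-s).
\end{aligned} \tag{16}
$$

## 5. Outlook

We have derived the average channel for every $\mathsf U(N)$-invariant ensemble, and its exact strength for the GUE, using only linear algebra and calculus. The same arguments give the variance averaged over a GUE observable and all higher-point SFFs of the GUE. We have not rederived the coefficients of the general twofold channel, which Ref. [1] lists as a separate result.

The GUE is special because each off-diagonal entry has two real components. They produce the factor $2$ in (10), which matches the cross term in the product rule. For the orthogonal and symplectic ensembles of Ref. [2], that factor changes and (11) fails. It would be useful to find a comparably short derivation of their SFFs.

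## Appendix A: Gaussian identities

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $P$ be a polynomial in $d$ variables. For all $y,\mu\in\mathbb C^d$,

$$
\mathbb E\,P(y+\xi)=\big(e^{\nabla^2/2}P\big)(y), \tag{A1}
$$

$$
\mathbb E\big[e^{\mu\cdot\xi}P(\xi)\big]=e^{\mu\cdot\mu/2}\,\mathbb E\,P(\mu+\xi). \tag{A2}
$$

For (A1), write Taylor's formula as $P(y+\xi)=\prod_je^{\xi_j\partial_j}P(y)$, in which all series terminate. The $\xi_j$ are independent, their odd moments vanish, and $\mathbb E\,\xi_j^{2k}/(2k)!=1/(2^kk!)$. Each factor therefore averages to $e^{\partial_j^2/2}$.

For real $\mu$, (A2) follows by completing the square in the Gaussian density. Both sides are entire in $\mu$, so it holds for complex $\mu$ as well.
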